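# A short proof of the exponential inequalities for suprema of counting process integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reynaud-Bouret [2006. Statist. Probab. Lett. 76, 1514–1521] proved Bernstein inequalities for the supremum of countably many integrals with respect to a compensated counting process. The supremum is centered at its compensator, and the envelope of the integrands satisfies a boundedness and variance condition, or a moment condition. We give a shorter proof with the same constants. The compensator of the supremum is read off from one identity, which holds because a counting process has increments 0 or 1 at each instant. No maximizing index, differentiation of a maximum or approximation by finite families is needed. The compensator of the counting process is assumed finite and continuous, rather than absolutely continuous, and a final section removes continuity as well.

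*MSC:* 60E15; 60G55

*Keywords:* Bernstein inequality; Counting process; Compensator; Supremum of martingales

## 1. Introduction

Lifetimes and recurrent events are commonly described by counting processes (Andersen et al., 1993). Adaptive estimation of their intensity requires deviation bounds for suprema of centered integrals. For independent samples, such bounds come from the inequality of Talagrand (1996) and its sharp form in Bousquet (2002). For counting processes, a substitute is Theorem 1 of Reynaud-Bouret (2006).

The original proof of that theorem, the only one we know, has two parts. The first writes the supremum minus its compensator as a single stochastic integral. The second applies the classical exponential bound for one integral (Brémaud, 1981; van de Geer, 1995). The work lies in the first part. For a finite family, the path is cut at its jumps, and the maximum is differentiated along a maximizing index, by an induction based on Corollary 6.18 of Lieb and Loss (1997). A limit over finite subfamilies then gives the countable case.

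We replace all these steps by one observation. Subtract from the supremum the integral that reproduces its jumps. What remains at time $t$ is an explicit function of left limits, so it is predictable, and it is therefore the compensator. The motion of the supremum between jumps never has to be computed.

The two-part plan and the choice of integrand are Reynaud-Bouret's. Bounding martingale increments of a norm by the triangle inequality goes back to Yurinskii (1976). Writing a function of a two-valued increment in affine form is familiar from martingale representation in the binomial model. Our contribution is identity (5) below and the resulting shortcut. Among related works, Ghomrasni and Menoukeu Pamen (2008) decompose maxima of finitely many semimartingales by means of local times. Hansen et al. (2015), Le Guével (2021) and Janz (2026) prove other exponential bounds for real or Hilbert-valued point process martingales. We use none of their results.

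Section 2 identifies the compensator, and Section 3 completes the proof of the theorem. Section 4 contains two complements on which that proof does not depend.

## 2. Compensator of the supremum

We work on a filtered probability space satisfying the usual conditions, and on a fixed time interval $[0,T]$. Let $N$ be an adapted counting process, with $N_0=0$ and jumps of size one. Let $\Lambda$ be its compensator and $M=N-\Lambda$. All integrals are pathwise Stieltjes integrals, and $\int_s^t$ means $\int_{(s,t]}$. We write $\Delta Y_t=Y_t-Y_{t-}$, with $Y_{0-}=Y_0$.

**Assumption 1.** Almost surely, $\Lambda$ is continuous and $\Lambda_T<\infty$.

Let $\{H_a,\ a\in\mathscr A\}$ be a nonempty countable family of predictable processes, with envelope $G_t=\sup_a|H_{a,t}|$.

**Assumption 2.** The process $G$ is finite, and $\int_0^T G_s\,\mathrm d\Lambda_s<\infty$ almost surely.

Reynaud-Bouret (2006) takes $\Lambda$ absolutely continuous and finite, and $G$ locally bounded. These hypotheses imply both assumptions.

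We use two textbook facts.

* **(F1)** If $K$ is predictable and $\int_0^T|K|\,\mathrm d\Lambda<\infty$ a.s., then $\int_0^T|K|\,\mathrm dN<\infty$ a.s., and $\int_0^\cdot K\,\mathrm dM$ is a local martingale (Jacod and Shiryaev, 2003, Section I.3). In particular, $N_T<\infty$ a.s.
* **(F2)** A nonnegative càdlàg local martingale $E$ with $E_0=1$ satisfies $\mathbb P(\sup_t E_t\geqslant x)\leqslant 1/x$ for all $x>0$ (Ville's inequality).

Set

$$
X_{a,t}=\int_0^t H_{a,s}\,\mathrm dM_s,\qquad Z_t=\sup_{a\in\mathscr A}X_{a,t}.
$$

The only property of the supremum that we need is

$$
\Big|\sup_a x_a-\sup_a y_a\Big|\leqslant\sup_a|x_a-y_a| \tag{1}
$$

for bounded families of real numbers. It gives, for $s\leqslant t$,

$$
|Z_t-Z_s|\leqslant\sup_a|X_{a,t}-X_{a,s}|\leqslant\int_s^t G\,\mathrm d(N+\Lambda)<\infty. \tag{2}
$$

So the adapted process $Z$ is càdlàg and of finite variation. Its *compensator* is the predictable càdlàg process $A$ of finite variation, with $A_0=0$, such that $Z-A$ is a local martingale. There is at most one such process, up to indistinguishability (Jacod and Shiryaev, 2003, Section I.3).

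**Proposition 1.** *Under Assumptions 1 and 2, the process*

$$
D_t=\sup_a\,(X_{a,t-}+H_{a,t})-\sup_a X_{a,t-} \tag{3}
$$

*is predictable and satisfies $|D|\leqslant G$. The compensator $A$ of $Z$ exists, and*

$$
Z_t-A_t=\int_0^t D_s\,\mathrm dM_s,\qquad 0\leqslant t\leqslant T. \tag{4}
$$

**Proof.** Left limits of adapted càdlàg processes are predictable, and so are countable suprema of predictable processes. Hence $D$ is predictable, and $|D|\leqslant G$ by (1). By (F1), $W=\int_0^\cdot D\,\mathrm dM$ is a local martingale of finite variation. It remains to show that $Z-W$ is predictable.

Since $\Lambda$ is continuous, $X_{a,t}=X_{a,t-}+H_{a,t}\Delta N_t$. Checking the two cases $\Delta N_t=0$ and $\Delta N_t=1$, we get

$$
Z_t=\sup_a X_{a,t-}+D_t\,\Delta N_t.
$$

We also have $W_t=W_{t-}+D_t\,\Delta N_t$. Subtracting gives

$$
Z_t-W_t=\sup_a X_{a,t-}-W_{t-}, \tag{5}
$$

and the right-hand side is predictable. □

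The process $D$ is the one denoted by $\Delta Z(\cdot)$ in Reynaud-Bouret (2006). By (4), or by uniqueness, $A$ is the same process as the compensator in that paper.

## 3. Exponential inequalities for the supremum

We begin with the classical bound for one integral, and include its proof to keep the argument complete. The form of the threshold is that of Birgé and Massart (1998).

**Proposition 2.** *Suppose that Assumption 1 holds. Let $K$ be a real-valued predictable process, and let $c,v>0$ be constants such that, almost surely,*

$$
\int_0^T|K_s|^k\,\mathrm d\Lambda_s\leqslant\frac{k!}{2}\,v\,c^{k-2}\qquad\text{for all integers }k\geqslant2. \tag{6}
$$

*Then $W=\int_0^\cdot K\,\mathrm dM$ satisfies, for all $u\geqslant0$,*

$$
\mathbb P\Big(\sup_{[0,T]}W_t\geqslant\sqrt{2vu}+cu\Big)\leqslant e^{-u}.
$$

**Proof.** The process $W$ is well defined, since $\int_0^T|K|\,\mathrm d\Lambda\leqslant\sqrt{v\Lambda_T}$. We may assume $u>0$. Fix $0<\lambda<1/c$ and put $R=e^{\lambda K}-1$. Expanding the exponential and using (6), we find

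$$
0\leqslant\int_0^t(R-\lambda K)\,\mathrm d\Lambda\leqslant\frac v2\sum_{k\geqslant2}\lambda^kc^{k-2}=\frac{v\lambda^2}{2(1-c\lambda)}=:\psi.
$$

In particular, $\int_0^T|R|\,\mathrm d\Lambda<\infty$, and

$$
E_t:=\exp\Big(\lambda\int_0^tK\,\mathrm dN-\int_0^tR\,\mathrm d\Lambda\Big)\geqslant\exp(\lambda W_t-\psi). \tag{7}
$$

Between jumps of $N$ we have $\mathrm dE=-ER\,\mathrm d\Lambda$, and at a jump $\Delta E=E_-R$. Thus $E=1+\int_0^\cdot E_-R\,\mathrm dM$. Each path of $E$ is bounded on $[0,T]$, so $E$ is a local martingale by (F1). Now (F2) and (7) yield

$$
\mathbb P\Big(\sup_{[0,T]}W_t\geqslant\frac{u+\psi}{\lambda}\Big)\leqslant\mathbb P\Big(\sup_{[0,T]}E_t\geqslant e^u\Big)\leqslant e^{-u}.
$$

Choose $1/\lambda=c+\sqrt{v/(2u)}$. Then $u/\lambda=cu+\sqrt{vu/2}$ and $\psi/\lambda=\sqrt{vu/2}$, which gives the stated threshold. □

We can now prove Theorem 1 of Reynaud-Bouret (2006), together with the matching lower tail.

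**Theorem 1.** *Under Assumptions 1 and 2, let $A$ be the compensator of $Z_t=\sup_{a\in\mathscr A}\int_0^tH_{a,s}\,\mathrm dM_s$ on $[0,T]$.*

(a) *Let $b,v>0$ be constants such that, almost surely, all the $H_a$ take values in $[-b,b]$ on $[0,T]$ and $\int_0^T\sup_aH_{a,s}^2\,\mathrm d\Lambda_s\leqslant v$. Then, for all $u\geqslant0$,*

$$
\mathbb P\Big(\sup_{[0,T]}(Z_t-A_t)\geqslant\sqrt{2vu}+\frac{bu}{3}\Big)\leqslant e^{-u}.
$$

(b) *Let $c,v>0$ be constants such that, almost surely, $\int_0^T\sup_a|H_{a,s}|^k\,\mathrm d\Lambda_s\leqslant\frac{k!}{2}vc^{k-2}$ for all integers $k\geqslant2$. Then, for all $u\geqslant0$,*

$$
\mathbb P\Big(\sup_{[0,T]}(Z_t-A_t)\geqslant\sqrt{2vu}+cu\Big)\leqslant e^{-u}.
$$

*Both statements also hold with $A_t-Z_t$ in place of $Z_t-A_t$.*

**Proof.** In case (b), the bound $|D|\leqslant G$ shows that $K=D$ and $K=-D$ satisfy (6). Apply Proposition 2 and (4). Case (a) is case (b) with $c=b/3$, because $\int_0^TG^k\,\mathrm d\Lambda\leqslant vb^{k-2}$ and $3^{k-2}\leqslant k!/2$. □

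Assumption 2 is no real restriction in this theorem. In both cases, $\int_0^TG\,\mathrm d\Lambda\leqslant\sqrt{v\Lambda_T}$. The predictable set $\{G=\infty\}$ is then negligible for $\mathrm d\Lambda$, hence for $\mathrm dN$, and all the $H_a$ may be set to zero there. The proofs also apply unchanged on $[0,\infty)$, when the hypotheses hold with $T=\infty$.

As in the original theorem, the supremum in the variance term is inside the integral, whereas in Bousquet (2002) it is outside. Our argument does not change this feature.

## 4. Complements for statistical applications

### 4.1. Monotonicity of the compensator

The application to $\chi^2$-type statistics in Reynaud-Bouret (2006, Section 4.2) uses both tails of $Z-A$, and also the fact that $A$ is nondecreasing. This fact too can be proved without selecting a maximizing index.

**Proposition 3.** *Under Assumptions 1 and 2, $A$ is continuous and nondecreasing, hence nonnegative.*

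**Proof.** By (2), $X_{a,s}\to X_{a,t-}$ uniformly in $a$ as $s\uparrow t$. So $\sup_aX_{a,t-}=Z_{t-}$, and (5) reads $A_t=A_{t-}$.

Suppose that $N$ is constant on $[s,t]$. On $(s,t]$ we have $\mathrm dX_a=-H_a\,\mathrm d\Lambda$ and $X_a+H_a\leqslant Z+D$. Integration by parts gives

$$
e^{-\Lambda_s}X_{a,s}=e^{-\Lambda_t}X_{a,t}+\int_s^te^{-\Lambda}(X_a+H_a)\,\mathrm d\Lambda\leqslant e^{-\Lambda_t}Z_t+\int_s^te^{-\Lambda}(Z+D)\,\mathrm d\Lambda.
$$

Take the supremum over $a$ on the left and integrate by parts again:

$$
0\leqslant\int_s^te^{-\Lambda}(\mathrm dZ+D\,\mathrm d\Lambda)=\int_s^te^{-\Lambda}\,\mathrm dA.
$$

Thus $A$ is nondecreasing between the finitely many jumps of $N$. Being continuous, it is nondecreasing on $[0,T]$. □

### 4.2. Compensators with jumps

The compensator $\Lambda$ has jumps when, for instance, a lifetime distribution has atoms. The same method covers this case.

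**Proposition 4.** *Suppose that $\Lambda_T<\infty$ a.s. and that Assumption 2 holds, with $\Lambda$ not necessarily continuous. Then $Z$ has a compensator $A$, and statements* (a) *and* (b) *of Theorem 1 hold for both tails.*

**Proof.** Neither (F1) nor (2) requires continuity. In (3), replace $X_{a,t-}$ by the predictable process $U_{a,t}=X_{a,t-}-H_{a,t}\Delta\Lambda_t$. Again $D$ is predictable and $|D|\leqslant G$. Since $X_{a,t}=U_{a,t}+H_{a,t}\Delta N_t$, identity (5) becomes

$$
Z_t-W_t=\sup_aU_{a,t}-W_{t-}+D_t\,\Delta\Lambda_t.
$$

The right-hand side is predictable, so (4) holds.

In the proof of Proposition 2, only the claim that $E$ is a local martingale used continuity. Put $r=R\,\Delta\Lambda$, which is predictable and has bounded paths, and consider the local martingale

$$
L=1+\int_0^\cdot E_-\,e^{-r}R\,\mathrm dM.
$$

The finite variation processes $E$ and $L$ have the same continuous part, namely $-\int_0^\cdot E_-R\,\mathrm d\Lambda^{\mathrm c}$, where $\Lambda^{\mathrm c}$ is the continuous part of $\Lambda$. Moreover, $E=E_-e^{-r}(1+R\,\Delta N)$, so

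$$
\Delta L-\Delta E=E_-\big(1-e^{-r}(1+r)\big)\geqslant0.
$$

Hence $L\geqslant E\geqslant0$. Applying (F2) to $L$ gives the same bound on $\sup E$, and the rest of the proof is unchanged. □

## 5. Conclusion

The inequalities of Reynaud-Bouret (2006) follow from the Lipschitz bound (1), the identity (5) and the classical bound for a single integral. They require the existence of the compensator of the supremum, but no formula for its derivative. This is why the countable case can be treated directly, and why absolute continuity of $\Lambda$ can be dropped.

## References

Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N., 1993. Statistical Models Based on Counting Processes. Springer, New York.

Birgé, L., Massart, P., 1998. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. Bernoulli 4 (3), 329–375.

Bousquet, O., 2002. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris 334 (6), 495–500.

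Brémaud, P., 1981. Point Processes and Queues. Springer, New York.

Ghomrasni, R., Menoukeu Pamen, O., 2008. Decomposition of order statistics of semimartingales using local times. arXiv:0807.5001.

Hansen, N.R., Reynaud-Bouret, P., Rivoirard, V., 2015. Lasso and probabilistic inequalities for multivariate point processes. Bernoulli 21 (1), 83–143.

Jacod, J., Shiryaev, A.N., 2003. Limit Theorems for Stochastic Processes, second ed. Springer, Berlin.

Janz, D., 2026. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Le Guével, R., 2021. Exponential inequalities for the supremum of some counting processes and their square martingales. C. R. Math. 359 (8), 969–982.

Lieb, E.H., Loss, M., 1997. Analysis. Graduate Studies in Mathematics, vol. 14. American Mathematical Society, Providence, RI.

Reynaud-Bouret, P., 2006. Compensator and exponential inequalities for some suprema of counting processes. Statist. Probab. Lett. 76, 1514–1521.

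Talagrand, M., 1996. New concentration inequalities in product spaces. Invent. Math. 126 (3), 505–563.

van de Geer, S., 1995. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann. Statist. 23 (5), 1779–1801.

Yurinskii, V.V., 1976. Exponential inequalities for sums of random vectors. J. Multivariate Anal. 6 (4), 473–499.
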